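\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Limits and speeds of sparse exponential random graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exponential random graph models whose parameters are a fixed vector times a factor $\alpha_n\to\infty$, in directions for which the empty graph is the only ground state. We construct one finite list of subgraphs, disconnected ones allowed, with the following property. For every nonnegative $L^1$ graphon of integral one, there is a direction in which the random graph, divided by its edge density, converges to that graphon in cut distance whenever $\alpha_n=O(n)$. The edge probability can be prescribed at the same time. Any smooth function $s(\alpha_n)$ decreasing to zero is attained up to constants if $|\alpha s'/s|$ is small enough, and with exact asymptotics if also $\alpha s'/s\to0$. Fast decay, by contrast, is rigid for every list of subgraphs. When $\alpha_n=o(\log n)$, the edge probability is exponentially small in $\alpha_n$, or asymptotic to an explicit multiple of $(\log\alpha_n/\alpha_n)^{1+1/j}$ for a positive integer $j$, or at least of order $1/\alpha_n$.

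\medskip
\noindent\emph{AMS subject classifications.} Primary 05C80; secondary 60C05, 05C35.

\noindent\emph{Keywords.} Sparse random graphs, exponential random graphs, graph limits, universality.
\end{abstract}

\section{Introduction}

An exponential random graph is a Gibbs measure on the simple graphs with $n$ labelled vertices, with an energy built from a few graph statistics. Fix finite simple graphs $H_1,\ldots,H_k$, each with at least one edge, and let $t(H_p,G_n)$ be the homomorphism density of $H_p$ in $G_n$. Given a direction $\beta\in\mathbb R^k$ and an inverse temperature $\alpha_n$, put
\begin{equation}\label{model}
\PR^{(n)}(G_n)=Z_n^{-1}\exp\Big[\alpha_n n^2\sum_{p=1}^k\beta_p\,t(H_p,G_n)\Big],
\end{equation}
where $Z_n$ is the partition function. Such models are meant to describe a large network through finitely many numbers, so it is important to know which networks they can describe.

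For fixed $\alpha_n$ the graph is dense. Chatterjee and Diaconis \cite{CDi} expressed its free energy as a variational problem over graphons and found Erd\H os--R\'enyi behavior for nonnegative interaction parameters. See e.g.\ Radin and Yin \cite{RY} for phase transitions, Yin et al.\ \cite{YRF} and Yin \cite{Yin} for two-parameter models with diverging parameters, and Lov\'asz \cite{Lov} for graph limits.

Observed networks tend to be sparse and inhomogeneous. Bollob\'as and Riordan \cite{BR} and Borgs et al.\ \cite{BCCZ} developed a limit theory for them, in which a graph is divided by its edge density and the limit is an integrable, possibly unbounded, graphon. Motivated by this theory, Yin and Zhu \cite{YZ} let $\alpha_n\to\infty$ in \eqref{model} and asked how quickly the graph becomes sparse. They treated negative $\beta_1,\ldots,\beta_k$ with $H_1$ an edge. Under growth conditions on $\alpha_n$, they showed that the edge probability is asymptotic to $e^{2\alpha_n\beta_1}$ and that two adjacent edges are asymptotically independent.

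Other work on sparse models includes the error bounds for the variational formula of Chatterjee and Dembo \cite{CDe}, and the approximation by mixtures of block models of Eldan and Gross \cite{EG}. Cook and Dembo \cite{CoD} proved that a class of sparse ferromagnetic models resemble Erd\H os--R\'enyi graphs with a planted clique or hub. See Mukherjee \cite{Muk}, Chakraborty et al.\ \cite{CHH} and Liu et al.\ \cite{LLL} for degree and triangle statistics under other scalings. These results do not determine which limits and which speeds are possible in \eqref{model}.

We address both questions in directions for which the empty graph is the only ground state. For the limits the answer is complete: a \emph{single} list $H_1,\ldots,H_k$ produces every nonnegative $L^1$ graphon of integral one, for all $\alpha_n\to\infty$ with $\alpha_n=O(n)$. Block models, geometric kernels and power laws thus all occur in one finite-dimensional exponential family. The same family produces every sufficiently slow and regular speed, independently of the limit. Speeds faster than $1/\alpha_n$ behave in the opposite way. For any list of subgraphs and $\alpha_n=o(\log n)$, they are exponential or have one of the exponents $2,\frac32,\frac43,\ldots$. The first result concerns expressive power and is not a practical model: the list is very large, its graphs may be disconnected (as in \cite{CDi,YZ}), and the directions are finely tuned.

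The closest earlier results come from extremal graph theory. Cooper et al.\ \cite{CKM} showed that every bounded graphon is part of a graphon determined by the densities of a fixed finite list of subgraphs. Kr\'al' et al.\ \cite{KLNS} enlarged this part to a fraction $1-\varepsilon$ of the vertices, and proved that the list must then depend on $\varepsilon$. In our sparse setting the target is the entire limit and the list stays fixed. We also need quantitative stability, since the temperature is positive. From these papers we borrow the marking of auxiliary vertices by their degrees and the use of squared rooted densities as constraints. Controlling a low temperature Gibbs measure through a computation is an idea of Chazottes and Hochman \cite{CH} for lattice models, developed by Gayral et al.\ \cite{GST}. Storing an infinite word in well separated digits of a real parameter is a device from analog computation, see Siegelmann and Sontag \cite{SS}. The hubs that govern fast decay are familiar from upper tail problems, see Lubetzky and Zhao \cite{LZ}.

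Section \ref{slow} constructs the universal family and finds its limit, edge probability and log partition function (Theorem \ref{univ}). Section \ref{fast} classifies the fast speeds for an arbitrary family (Theorem \ref{rigid}) and shows that each listed exponent occurs (Remark \ref{examples}).

\section{Slow Decay}\label{slow}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. An $L^1$ graphon is a symmetric nonnegative integrable function on $[0,1]^2$. We identify a graph $G_n$ with the step function of its adjacency matrix $(X_{ij})$. Write $d(x)=\int W(x,y)\,dy$ and $\rho=\rho(W)=\int d$, so that
\[
\EE^{(n)}\rho(G_n)=(1-1/n)\,\PR^{(n)}(X_{12}=1).
\]
The cut norm is $\|D\|_\square=\sup_{A,B}|\int_{A\times B}D|$. The cut distance $\delta_\square$ is the infimum of the cut norm of the difference over measure preserving rearrangements. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it eventually lies between two positive constants. The positive constants $c,C$ may change from line to line.

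Define the energy and the entropy by
\[
\E(W)=-2\sum_{p=1}^k\beta_p\,t(H_p,W),\qquad S(W)=\iint S(W(x,y))\,dx\,dy,
\]
where $S(u)=-u\log u-(1-u)\log(1-u)$. A graph then has weight $\exp[-\frac12\alpha_nn^2\E(G_n)]$. We call $\beta$ \emph{sparsifying} if $\E(W)>0$ whenever $\rho(W)>0$. This is what we mean by the empty graph being the only ground state. The directions in \cite{YZ} are sparsifying.

Let $G(n,W)$ be the $W$-random graph. Its law has entropy at least $\binom n2S(W)$, as one sees by conditioning on the sampled points. The Gibbs variational principle therefore gives
\begin{equation}\label{gibbs}
2n^{-2}\log Z_n\ge(1-1/n)\,S(W)-\alpha_n\,\EE\,\E(G(n,W)).
\end{equation}
Uniformly in $W$, the difference $t(H,G(n,W))-t(H,W)$ has mean $O(1/n)$ and, by Azuma's inequality, fourth moment $O(n^{-2})$; see \cite[Chapter 10]{Lov}.

\begin{theorem}\label{univ}
There exist finite simple graphs $H_1,\ldots,H_k$ and a constant $c_*>0$ with the following property. Assume that $U$ is an $L^1$ graphon with $\int U=1$, and that $s:[1,\infty)\to(0,1/e]$ is continuously differentiable with
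\[
\lim_{\alpha\to\infty}s(\alpha)=0,\qquad -c_*\le\frac{\alpha s'(\alpha)}{s(\alpha)}\le0 .
\]
Then there is a sparsifying $\beta\in\mathbb R^k$ such that the following holds for every sequence $\alpha_n\to\infty$ with $\alpha_n=O(n)$. Write $s_n=s(\alpha_n)$.
\begin{enumerate}
\item[(i)] $\delta_\square\big(G_n/\rho(G_n),\,U\big)\to0$ in probability under $\PR^{(n)}$.
\item[(ii)] $\PR^{(n)}(X_{12}=1)\asymp s_n$ and $\log Z_n\asymp n^2s_n\log(1/s_n)$.
\item[(iii)] If in addition $\alpha s'(\alpha)/s(\alpha)\to0$, then
\[
\lim_{n\to\infty}\frac{\PR^{(n)}(X_{12}=1)}{s_n}=1,\qquad
\lim_{n\to\infty}\frac{\log Z_n}{n^2s_n\log(1/s_n)}=\frac12 .
\]
\end{enumerate}
\end{theorem}

Here is the plan of the proof. The digits of one real parameter encode an infinite list of tests on the density and the shape of a graph. A graph can record, on a negligible fraction of its edges, the first $N$ steps of a machine that performs these tests. We design an energy that is exponentially small in $N$ exactly when such a record is present and the tests succeed. Cooling then forces the graph to pass more and more tests, while entropy keeps it as dense as the tests permit.

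We begin with the recording. An \emph{expression} in the variables $x_1,\ldots,x_q$ is a finite linear combination of terms $\rho(W)^{-j}\,t_{x_1,\ldots,x_q}(H,W)$ with $j\ge0$. Here $H$ is a simple graph with $q$ pairwise nonadjacent roots, which are mapped to $x_1,\ldots,x_q$, and the other vertices are integrated out. Expressions are defined when $\rho(W)>0$, and are closed under sums, products and integration of a variable. One may also multiply by factors $W(x_i,x_j)$ for distinct pairs $\{i,j\}$, provided that a variable of each pair is then integrated out. None of these operations creates a loop or a multiple edge.

\begin{lemma}\label{store}
For every $m$ there are expressions $\zeta_i(x)$ and $\Phi_i(x,y)$, $1\le i\le m$, such that the following holds for all sufficiently small $\rho>0$. Let $\Omega=[0,1-2\sqrt\rho]$, and let $W_0$ be a graphon supported on $\Omega^2$ with $W_0\le\sqrt\rho$ and $\int W_0\le\rho-\rho^2$. Prescribe
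\begin{itemize}
\item $m$ measurable functions supported on $\Omega$, bounded in absolute value by $1/\rho$;
\item $m$ kernels, each a finite sum $\sum_j\lambda_j\one_{A_j\times B_j}$ with $A_j,B_j\subset\Omega$ and $\sum_j\sqrt{|\lambda_j|}\le1/\rho$.
\end{itemize}
Then there is a graphon $W$, with $\rho(W)=\rho$ and $W=W_0$ on $\Omega^2$, on which the $\zeta_i$ and the $\Phi_i$ equal the prescribed functions and kernels.
\end{lemma}

\begin{proof}
Put $q=3m+1$ and $w=\rho^3$. Outside $\Omega$ choose disjoint sets as follows: a set $D_0$ of measure $\sqrt\rho$, sets $D_1,\ldots,D_{2q}$ of measure $w$, and, for each term $\lambda\one_{A\times B}$ of each prescribed kernel, two sets $Y,Y'$ of measure $w\sqrt{|\lambda|}$. There is room, because the sets other than $D_0$ have total measure $O(\rho^2)$.

Let $\Omega'$ be the complement of $D_1\cup\cdots\cup D_{2q}$. On $\Omega'\times\Omega'$, let $W$ equal $W_0$ on $\Omega^2$ and a constant $f\in[0,1]$ on $D_0^2$. For each term $\lambda\one_{A\times B}$, let it equal $\rho$ on $A\times Y$ and on $Y'\times B$, and $1$ on $Y\times Y'$. Extend it symmetrically, and by zero on the rest of $\Omega'\times\Omega'$.

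Fix distinct numbers $c_1,\ldots,c_{2q}\in[\frac14,\frac13]$, with mean $\bar c$. Let $\phi_1,\ldots,\phi_q$ be functions on $\Omega'$ of size $O(\rho^4)$, to be chosen, and let $\phi_{q+i}=-\phi_i$. For $1\le i,j\le 2q$ set, symmetrically,
\[
W(x,y)=c_i+\phi_i(x)\ \text{ on }\Omega'\times D_i,\qquad
W=\frac{c_ic_j}{\bar c}-\frac{\one_{i=j}}{w}\int_{\Omega'}\phi_i\ \text{ on }D_i\times D_j .
\]
These values lie in $[0,1]$. The degree equals $c_i$ on $D_i$. On $\Omega'$ it is at most $2\sqrt\rho$ and does not depend on the $\phi_i$. Moreover $\rho(W)=\int W_0+f\rho+O(\rho^3)$, where the last term is nonnegative and does not depend on $f$ or the $\phi_i$. We fix $f$ so that $\rho(W)=\rho$.

Choose polynomials $\ell_0,\ldots,\ell_q$ with $\ell_i(c_j)=\one_{i=j}$ for $1\le j\le2q$, such that $\ell_0(0)=1$ and $\ell_1,\ldots,\ell_q$ vanish to order at least $14$ at $0$. For $1\le i\le q$ define
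\[
\zeta_i(x)=\rho^{-5}\,\ell_0(d(x))\Big(\rho^{-3}\int W(x,y)\,\ell_i(d(y))\,dy-c_i\Big).
\]
On our graphon this vanishes outside $\Omega'$. On $\Omega'$ it equals $\rho^{-5}\ell_0(d(x))\,(\phi_i(x)+O(\rho^4))$, where the error term does not depend on the $\phi_j$, and $\ell_0(d(x))\ge\frac12$. Solving for $\phi_i=O(\rho^4)$, we can make $\zeta_i$ equal exactly any function supported on $\Omega'$ and bounded by $1/\rho$.

We use $\zeta_1,\ldots,\zeta_m$ for the prescribed functions. We make the other $2m+1$ equal to $\chi=\one_\Omega$, $\chi_i=\sum\operatorname{sgn}(\lambda)\one_Y$ and $\chi_i'=\sum\one_{Y'}$, where the sums run over the terms of the $i$th kernel. Then
\[
\Phi_i(x,y)=\rho^{-8}\chi(x)\chi(y)\iint W(x,u)\,\chi_i(u)\,W(u,u')\,\chi_i'(u')\,W(u',y)\,du\,du'
\]
equals the $i$th kernel.
\end{proof}

Next we describe the machine. Its state is
\[
z=(\theta,\xi,r,\delta,v,a,b,\mu,u,\eta)\in\mathbb R^{10}.
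\]
An \emph{instruction} specifies whether to replace $r$ by $r(1-\delta)$, whether to halve $\delta$, and whether to square $v$. It also specifies, for each of $a,b,\mu,u,\eta$, one of the four maps sending $y$ to $y$, $0$, $y/2$ or $(y+1)/2$. Number the $J=2^{13}$ instructions by $\iota=0,\ldots,J-1$. In addition, instruction $\iota$ halves the clock $\theta$ and replaces $\xi$ by $4J\xi-4\iota$. All updates are simultaneous, so they define a polynomial map $\Theta_\iota$ of $\mathbb R^{10}$.

A \emph{program} is a sequence $(\iota_j)_{j\ge0}$ of instructions. Its initial state $z_0$ has $\theta=r=1$, $\delta=v=\frac12$, $a=b=\mu=u=\eta=0$, and
\[
\xi_0=\sum_{j\ge0}4\iota_j(4J)^{-j-1}.
\]
Put $z_{j+1}=\Theta_{\iota_j}(z_j)$. Then $z_j\in[0,1]^{10}$ for all $j$, and consequently
\begin{equation}\label{wrong}
\text{for $\iota\ne\iota_j$, the $\xi$-coordinate of $\Theta_\iota(z_j)$ has absolute value at least $3$.}
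\end{equation}
The part of the program that acts on $(r,\delta)$ will be chosen later, depending on $s$. For now we assume only that the nonincreasing sequence $r_j$ tends to $0$.

The remaining part depends on $U$. Choose $L^1$ graphons $U_l\to U$ in $L^1$ of the form
\[
U_l=\sum_{i,i'=1}^{k_l}\frac{u^{(l)}_{ii'}}{\mu_l^2}\,\one_{I_i\times I_{i'}},\qquad I_i=[(i-1)\mu_l,\,i\mu_l),
\]
where $\mu_l$ and $u^{(l)}_{ii'}$ are dyadic rationals, $k_l\mu_l<1$, and $\int U_l=\sum u^{(l)}_{ii'}<1$. To obtain them, average $U$ over a fine dyadic grid, delete the last row and column, and round down.

The program runs in stages $l=1,2,\ldots$. Stage $l$ first squares $v$, which becomes $v_l=2^{-2^l}$. For each pair $(i,i')$ in turn, it then loads
\[
(a,b,\mu,u)=\big(i\mu_l,\ i'\mu_l,\ \mu_l,\ u^{(l)}_{ii'}\big)
\]
one binary digit at a time, and sets $\eta=\frac12$ for a single step. We call that step the \emph{test time} of $(i,i')$. At all other times $\eta=0$. By repeating each term of the sequence $(U_l)$ often enough, we arrange that for large $l$ the length of stage $l$ and the numbers $1/\mu_l$, $1/(1-k_l\mu_l)$ and $1/(1-\int U_l)$ are at most $l$. Then $k_l\le l$, $U_l\le l^2$, and stage $l$ ends by time $O(l^2)$.

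We now define an expression $R$ that measures how well a graphon records a run of the machine. Apply Lemma \ref{store} with $m=16$. Ten of the $\zeta_i$ form a vector $z(h)$, $h\in[0,1]$, with coordinates named as above. Four more are called $y_1,y_2,y_3,\gamma$. The squares of the last two are the source $\sigma$ and the sink $\tau$. We regard $K=\Phi_3^2$ as a flow, and put
\[
\In(h)=\sigma(h)+\int K(h',h)\,dh',\qquad \Out(h)=\tau(h)+\int K(h,h')\,dh'.
\]
For a bounded kernel $D$ let $\|D\|_\boxtimes^4=\int D(x,y)D(x,y')D(x',y)D(x',y')$. Two applications of the Cauchy--Schwarz inequality give $\|D\|_\square\le\|D\|_\boxtimes$. Let
\[
\Pi(v)=(\rho-v^2)(v+v^2-\rho).
\]
In the next formulas the coordinates of $z$ and the slack variables $y_i$ are evaluated at $h$:
\begin{align*}
f_h(x)&=\gamma(x)+(\gamma(x)-a)\,\Phi_1(h,x),\qquad
g_h(x)=\gamma(x)+(\gamma(x)-b)\,\Phi_2(h,x),\\
\omega(h)&=\int f_h(x)^2(\gamma(x)-a)^2dx+\int g_h(x)^2(\gamma(x)-b)^2dx+\Big(\int f_h-a\mu\Big)^2\\
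&\qquad+\big\|f_h(x)g_h(y)\big(\mu^2W(x,y)/\rho-u\big)\big\|_\boxtimes^4,\\
T(h)&=(\xi^2+y_1^2-1)^2+(r-\rho-y_2^2)^2+\eta^2\big(\Pi(v)+y_3^2\big)^2\omega(h).
\end{align*}
The function $\gamma$ labels the vertices. The term $\omega$ tests that the class with label $a$ has measure $\mu$, and that $W/\rho=u/\mu^2$ between the classes with labels $a$ and $b$. Thus $T$ tests that $|\xi|\le1$ and $\rho\le r$, and it applies $\omega$ at test times for which $v^2<\rho<v+v^2$.

Let $\Gamma\ge2$ be such that all $\Theta_\iota$ are $(\Gamma-1)$-Lipschitz on $[-1,2]^{10}$ in the Euclidean norm. Fix an even integer $M$ with $2^M\ge(16\Gamma)^{2J+2}$. Set
\[
P(h,h')=T(h')+\prod_{\iota=0}^{J-1}\big|z(h')-\Theta_\iota(z(h))\big|^2
\]
and
\begin{equation}\label{R}
R=\Big(\int\sigma-1\Big)^2+\int\Big(\Out-\frac{\In}{16}\Big)^2
+\int\sigma\,\big(|z-z_0|^2+T\big)+\iint KP+\int\tau\,\theta^{M-4}.
\end{equation}
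This is an expression without free variables, and each of its five terms is nonnegative. The last term is the price of stopping the machine. The next two lemmas show that a run of $N$ steps costs about $2^{-MN}$, and that no graphon pays much less without passing the tests.

\begin{lemma}\label{complete}
For all large $N$ there is a graphon $W_N$ with $R(W_N)\le2^{-MN}$ such that, as $N\to\infty$,
\[
\rho(W_N)\sim r_N,\qquad S(W_N)\sim r_N\log(1/r_N).
\]
\end{lemma}

\begin{proof}
Choose $l$ with $v_{l+1}+v_{l+1}^2\le r_N<v_l+v_l^2$, and put $\rho=\min(r_N,v_l)$. Then $l\to\infty$, $\rho\sim r_N$, and $\Pi(v_{l'})\le0$ for every $l'\ne l$. Since $l=O(\log\log(1/\rho))$, the graphon $W_0=\rho U_l$ satisfies the hypotheses of Lemma \ref{store}.

Let $C_j=[2^{-j-2},2^{-j-1})$. Prescribe $z=z_j$ on $C_j$ for $0\le j\le N$, and
\[
\sigma=4\,\one_{C_0},\qquad \tau=\tfrac14\,8^{-N}\one_{C_N},\qquad
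\Phi_3=\sum_{j<N}\sqrt2\,2^{-j}\,\one_{C_j\times C_{j+1}}.
\]
The square roots of the coefficients of $\Phi_3$ have bounded sum, however large $N$ is. We have $\In=4\cdot8^{-j}=16\Out$ on $C_j$, and both vanish elsewhere.

Prescribe $\gamma=i\mu_l$ on $I_i$. If $j\le N$ is a test time of stage $l$, then for $h\in C_j$ prescribe $\Phi_1(h,x)=-\gamma(x)/(\gamma(x)-a)$ wherever $\gamma(x)\ne a$, and define $\Phi_2$ in the same way with $b$. Each of these kernels consists of at most $l^3$ rectangles, with coefficients of absolute value at most $l$. If $j$ is the test time of $(i,i')$, then $f_h=a\one_{I_i}$ and $g_h=b\one_{I_{i'}}$, so $\omega=0$ on $C_j$. At all other times, $\eta=0$ or $\Pi(v)\le0$. Also $\xi_j\in[0,1]$ and $r_j\ge\rho$ for $j\le N$. We can therefore prescribe bounded $y_1,y_2,y_3$ so that $T=0$ on every $C_j$. All values not yet specified are set to zero.

Let $W_N$ be given by Lemma \ref{store}. The first four terms of \eqref{R} vanish, and the last equals $2^{-MN-4}$. Finally, Jensen's inequality and $W_0\le l^2\rho$ give
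\[
\rho\,\Big(\int U_l\Big)\log\frac1{l^2\rho}\le S(W_N)\le S(\rho),
\]
and both sides are asymptotic to $\rho\log(1/\rho)$.
\end{proof}

\begin{lemma}\label{sound}
There is a constant $c_0\in(0,1)$, independent of the program, with the following property. If $N\ge1$, $\rho(W)>0$ and $R(W)\le2^{-M(N+1)}$, then
\begin{equation}\label{dens}
\rho(W)\le r_N+2\cdot16^{-N}.
\end{equation}
If also $\rho(W)\ge2^{-c_0N}$, then $\delta_\square(W/\rho(W),U)\to0$ as $N\to\infty$, uniformly over such $W$.
\end{lemma}

\begin{proof}
Put $\nu=(16\Gamma)^{-N}$, so that $R\le\nu^{2J+2}$. For $0\le j\le N$ let
\[
V_j=\{h:\ |z(h)-z_j|\le\Gamma^j\nu,\ T(h)\le\nu^2\},\qquad m_j=\int_{V_j}\In .
\]
Note that $\Gamma^j\nu\le16^{-N}$. We first show that every $V_j$ has positive measure.

Let $j<N$ and $h\in V_j$, and suppose that $P(h,h')<\nu^{2J}$. Then $T(h')\le\nu^2$, and $|z(h')-\Theta_\iota(z(h))|\le\nu$ for some $\iota$. It follows that $|z(h')-\Theta_\iota(z_j)|\le\Gamma^{j+1}\nu\le1$. Since $\xi(h')^2\le1+\nu$, property \eqref{wrong} forces $\iota=\iota_j$, and so $h'\in V_{j+1}$. Therefore
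\[
\int_{V_j\times V_{j+1}^c}K\le R\nu^{-2J}\le\nu^2 .
\]
On $V_j$ we have $\theta\ge2^{-j-1}$, so $\int_{V_j}\tau\le2^{(M-4)(j+1)}R$. The second term of \eqref{R} gives $\int_{V_j}\Out\ge m_j/16-\nu^2$. Combining these bounds,
\[
m_{j+1}\ge\int_{V_j\times V_{j+1}}K\ge\frac{m_j}{16}-2\nu^2-2^{(M-4)(j+1)}R .
\]
The first and third terms of \eqref{R} give $m_0\ge\int_{V_0}\sigma\ge1-2\nu^2$. Hence, for every $j\le N$,
\[
16^jm_j\ge1-2\nu^2\sum_{i=0}^N16^i-R\sum_{i=1}^N2^{Mi}\ge1-4\cdot16^{-N}-2^{1-M}>0,
\]
as claimed. For $h\in V_N$ we have $\rho\le r(h)+\nu$, which proves \eqref{dens}.

We turn to the shape. Fix $K_0\ge12$ such that all $|\zeta_i|$ and $|\Phi_i|$ are at most $\rho^{-K_0}$ on every graphon with $0<\rho\le\frac12$. Put $c_0=1/(100K_0)$. Let $N$ be large and $\rho\ge2^{-c_0N}$. Then $B=2^{N/100}$ bounds all $|\zeta_i|$ and $|\Phi_i|$, as well as $\rho^{-12}$. Choose $l$ with
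\[
v_{l+1}+\tfrac12v_{l+1}^2\le\rho<v_l+\tfrac12v_l^2 .
\]
Then $\Pi(v_l)\ge v_l^6/4\ge\rho^6/256$. By \eqref{dens}, $l\to\infty$ uniformly as $N\to\infty$. The lower bound on $\rho$ gives $l=O(\log N)$, so stage $l$ ends before time $N$.

Let $j$ be the test time of $(i,i')$ in stage $l$, and take $h\in V_j$. Then $\eta(h)\ge\frac14$ and $\Pi(v(h))\ge\rho^6/512$. It follows from $T(h)\le\nu^2$ that
\[
\omega(h)\le CB\nu^2\le16^{-2N}.
\]
The sets $E_i=\{x:|\gamma(x)-i\mu_l|\le4^{-N}\}$, $1\le i\le k_l$, are disjoint and do not depend on $h$. On $E_i$, the definition of $f_h$ gives $|f_h-i\mu_l|\le3B4^{-N}$. Off $E_i$ we have $|\gamma-a(h)|\ge\frac124^{-N}$, so the first term of $\omega$ gives $\int_{E_i^c}f_h^2\le4\cdot16^{-N}$. The same reasoning applies to $g_h$, and thus
\[
\|f_h-i\mu_l\one_{E_i}\|_2+\|g_h-i'\mu_l\one_{E_{i'}}\|_2=O(B4^{-N}).
\]
The third term of $\omega$ now gives $|E_i|=\mu_l+O(lB4^{-N})$. The kernel in the fourth term has cut norm at most $4^{-N}$. Replacing $f_h,g_h,\mu(h),u(h)$ in it by $i\mu_l\one_{E_i}$, $i'\mu_l\one_{E_{i'}}$, $\mu_l$, $u^{(l)}_{ii'}$ changes it by $O(B^24^{-N})$ in $L^1$. After division by $ii'\mu_l^4\ge l^{-4}$, we obtain
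\[
\big||E_i|-\mu_l\big|\le2^{-N},\qquad
\Big\|\one_{E_i\times E_{i'}}\Big(\frac W\rho-\frac{u^{(l)}_{ii'}}{\mu_l^2}\Big)\Big\|_\square\le2^{-N}.
\]
Let $E=\bigcup_iE_i$. Summing over the at most $l^2$ pairs, and rearranging each $E_i$ onto $I_i$ up to measure $2^{-N}$, gives
\[
\delta_\square(\one_{E\times E}W/\rho,\ U_l)=O(l^32^{-N}).
\]
The rest of $W/\rho$ is nonnegative and has integral $1-\int U_l+O(l^32^{-N})=o(1)$. Since $U_l\to U$ in $L^1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
The expression $R$ depends on the program only through $\xi_0$, and it does so quadratically. Hence there is an absolute integer $L\ge1$ such that $Q=\rho^LR$ is a linear combination of the densities of a fixed finite list of simple graphs, each having an edge. A product of densities is the density of a disjoint union, so the same is true of
\[
\E=Q^4 .
\]
This defines $H_1,\ldots,H_k$, and it defines $\beta$ as a polynomial function of $\xi_0$. If $\rho(W)>0$ and $R(W)=0$, then \eqref{dens} holds for all $N$, which is impossible when $r_N\to0$. So $\beta$ is sparsifying. We take
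\[
c_*=\min\Big(\frac1{8L},\ \frac{c_0}{32M}\Big).
\]

First, we complete the program. Let $A(\alpha)=\alpha\,s(\alpha)^{4L-1}/\log(1/s(\alpha))$. Then
\[
\frac{d\log A}{d\log\alpha}=1+\Big(4L-1+\frac1{\log(1/s)}\Big)\frac{\alpha s'}{s}\in[\tfrac12,1].
\]
Define $\alpha^{(j)}$ by $A(\alpha^{(j)})=2^{4Mj}A(1)$, so that $\alpha^{(j+1)}\le2^{8M}\alpha^{(j)}$. Put $\bar s_j=s(\alpha^{(j)})$ and $\lambda_j=\log(\bar s_j/\bar s_{j+1})$. We have
\begin{equation}\label{steps}
0\le\lambda_j\le\tfrac14c_0\log2\le\tfrac14,\qquad \bar s_j\ge s(1)\,2^{-c_0j/4},
\end{equation}
and $\lambda_j\to0$ in case (iii).

At step $j$, halve $\delta$ exactly when the result is at least $\max\{2\sup_{i>j}\lambda_i,\ 1/(j+3)\}$. Then $\delta_j\ge2\lambda_j$ and $\sum\delta_j=\infty$, and $\delta_j\to0$ in case (iii). Replace $r_j$ by $r_j(1-\delta_j)$ exactly when the result is at least $\bar s_{j+1}$. Then $\Delta_j=\log(r_j/\bar s_j)$ satisfies
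\[
0\le\Delta_{j+1}\le\max\{\Delta_j-\delta_j/2,\ 2\delta_j\}.
\]
Consequently $\Delta_j$ is bounded, and it tends to $0$ in case (iii). In particular $r_j\to0$.

Given $n$, choose $N$ with $\alpha^{(N)}\le\alpha_n<\alpha^{(N+1)}$, and write $\Lambda=s_n\log(1/s_n)$. Then
\begin{equation}\label{scale}
\alpha_ns_n^{4L}=A(\alpha_n)\Lambda\asymp2^{4MN}\Lambda .
\end{equation}
For each fixed integer $i$ we have $r_{N+i}\asymp s_n$, and $r_{N+i}\sim s_n$ in case (iii). Also $s_n\ge cn^{-c_*}$, because $\alpha_n=O(n)$.

Next, we bound $Z_n$ from below. The fourth moment bound stated after \eqref{gibbs} gives $\EE\,\E(G(n,W))\le8Q(W)^4+O(n^{-2})$, and $\alpha_nn^{-2}=o(\Lambda)$. Apply \eqref{gibbs} to the graphon $W_{N+i}$ of Lemma \ref{complete}, with $i\ge0$ fixed. By \eqref{scale},
\[
2n^{-2}\log Z_n\ge\Big(\frac{r_{N+i}}{s_n}-C2^{-4Mi}-o(1)\Big)\Lambda,
\]
where $C$ does not depend on $i$. Now $r_{N+i}\ge2^{-i}r_N\ge2^{-i}s_n$. Taking $i$ large, we find
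\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac{2\log Z_n}{n^2\Lambda}>0,
\quad\text{and this lower limit is at least $1$ in case (iii).}
\end{equation}

For the upper bound, note that $\rho(G_n)$ takes at most $n^2$ values, and that at most $\exp[n^2S(\rho)/2]$ graphs have a given density $\rho$. Fix $i\ge0$ and put $\bar\rho=r_{N-i}+2\cdot16^{-(N-i)}$. Then $s_n\le\bar\rho=O(s_n)$, and $\bar\rho\sim s_n$ in case (iii). If a graph has density $\rho>\bar\rho$, Lemma \ref{sound} and \eqref{scale} give
\[
\alpha_n\E(G_n)\ge\alpha_n\rho^{4L}2^{-4M(N-i+1)}\ge c\,2^{4Mi}\frac{\rho}{s_n}\Lambda,
\]
where $c$ does not depend on $i$. Meanwhile $S(\rho)\le\rho\log(e/\rho)\le2(\rho/s_n)\Lambda$. For a large fixed $i$, the graphs with density above $\bar\rho$ therefore have total weight at most $n^2$.

Since $\E\ge0$, the graphs with density at most $\rho'\le\frac12$ have total weight at most $n^2\exp[n^2S(\rho')/2]$. Taking $\rho'=\bar\rho$ and using \eqref{lower} proves the assertions on $\log Z_n$. Taking $\rho'=c's_n$ gives
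\begin{equation}\label{conc}
\PR^{(n)}\big(c's_n\le\rho(G_n)\le\bar\rho\big)\ge1-e^{-cn^2\Lambda}=1-o(s_n)
\end{equation}
for some $c'>0$, and for every $c'\in(0,1)$ in case (iii). This proves the assertions on the edge probability.

Lastly, consider the graphs in the event \eqref{conc} that have $R>2^{-M(N-i'+1)}$. For a large fixed $i'$ they satisfy $\alpha_n\E\ge c2^{4Mi'}\Lambda\ge S(\bar\rho)$, so their total weight is at most $n^2=o(Z_n)$. The other graphs in that event have $\rho\ge c's_n\ge2^{-c_0(N-i')}$ for large $n$, by \eqref{steps}. Lemma \ref{sound}, with $N-i'$ in place of $N$, now gives (i).
\end{proof}

\begin{remark}
The $L^1$ distance between the degree functions of two kernels is at most twice the cut norm of their difference. By (i), the empirical distribution of the degrees of $G_n$, divided by their average, thus converges weakly in probability to the law of $\int U(x,y)\,dy$ with $x$ uniform. Taking $U(x,y)=f(x)f(y)$ yields every law on $[0,\infty)$ with mean one, including power laws with infinite variance. Convergence in cut distance does not control normalized subgraph counts in sparse graphs, and we make no claim about them.
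\end{remark}

\begin{remark}
Part (iii) covers the speeds $1/\log\alpha_n$ and $1/\log\log\alpha_n$, and indeed arbitrarily slow ones. Part (ii) covers $\alpha_n^{-\gamma}$ for every real $\gamma\in(0,c_*]$, so the graphs can be polynomially sparse in $n$. All the directions used lie on one polynomial curve $\xi_0\mapsto\beta(\xi_0)$ of degree at most $8$.
\end{remark}

\section{Fast Decay}\label{fast}

Theorem \ref{univ} restricts how quickly $s$ may decrease. We now show that some restriction is unavoidable. Let $H_1,\ldots,H_k$ be arbitrary and let $\beta$ be sparsifying. The notation for the machine is no longer in use.

After deleting isolated vertices and collecting isomorphic terms, write $\E=\sum_He_H\,t(H,\cdot)$. Put
\[
\kappa=e_{K_2},\qquad h(x)=2\kappa x+\sum_{p\ge2}e_{K_{1,p}}x^p .
\]
For a set $A$ of measure $\varepsilon$, let $W_{\varepsilon,x,v}$ be the graphon equal to $v$ on $A\times A$, to $x$ between $A$ and $A^c$, and to $0$ on $A^c\times A^c$. Only stars have a vertex cover of size one, so
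\[
\E(W_{\varepsilon,x,v})=\varepsilon h(x)+O(\varepsilon^2).
\]
Thus $h(x)$ is the cost of a hub joined to a fraction $x$ of the vertices. We have $h\ge0$ on $[0,1]$, and hence $\kappa\ge0$. For $i\in\{0,1\}$ write
\[
q_i(\varepsilon)=\E(W_{\varepsilon,1,i})=\varepsilon h(1)+b_i\varepsilon^2+O(\varepsilon^3),\qquad b=\min(b_0,b_1).
\]
The polynomials $q_i$ are positive on $(0,1)$, so $b\ge0$ if $h(1)=0$. We call $\beta$ \emph{regular} if $\kappa>0$ and $h>0$ on $(0,1)$. In that case, define $a>0$ and the integer $m\ge0$ by $h(1-y)\sim ay^m$ as $y\downarrow0$.

\begin{theorem}\label{rigid}
Assume that $\beta$ is sparsifying, that $\alpha_n\to\infty$, and that $\alpha_n=o(\log n)$.
\begin{enumerate}
\item[(i)] If $\beta$ is regular, and either $m=0$, or $m=1$ and $b_0+b_1>0$, then
\[
-\log\PR^{(n)}(X_{12}=1)\asymp\alpha_n .
\]
\item[(ii)] If $\beta$ is regular, $m\ge2$ and $b>0$, then
\[
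\lim_{n\to\infty}\frac{\PR^{(n)}(X_{12}=1)}{(\log\alpha_n/\alpha_n)^{m/(m-1)}}
=\frac2{mb}\Big(\frac2{m(m-1)a}\Big)^{1/(m-1)} .
\]
\item[(iii)] In every other case, $\liminf_{n\to\infty}\alpha_n\PR^{(n)}(X_{12}=1)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_n$, $F(W)=S(W)-\alpha\E(W)$ and $\psi=\sup_WF(W)\ge0$. Call $W$ \emph{nearly optimal} if $F(W)\ge\psi-e^{-\alpha}$.

First, we reduce the theorem to a statement about nearly optimal graphons. For $|\lambda|\le1$, let $\psi(\lambda)=\sup(F+\lambda\rho)$. Let $\psi_n(\lambda)$ be $2n^{-2}$ times the log partition function after each weight is multiplied by $e^{\lambda n^2\rho(G_n)/2}$. Chatterjee and Dembo \cite[Theorem 1.7]{CDe} bound $\psi_n(\lambda)$ above by the supremum of $F+\lambda\rho$ over $[0,1]$-weighted graphs on $n$ vertices, plus
\[
CB^{8/5}n^{-1/5}(\log n)^{1/5}\Big(1+\frac{\log B}{\log n}\Big)+CB^2n^{-1/2}.
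\]
Here $B=O(\alpha)$ is one plus the sum of the absolute values of the parameters. Together with \eqref{gibbs}, this gives
\[
|\psi_n(\lambda)-\psi(\lambda)|=O(n^{-1/6})=o(e^{-2\alpha}).
\]
Take $\lambda=e^{-\alpha}/2$, and choose $W_\pm$ that maximize $F\pm\lambda\rho$ to within $\lambda^2$. Both are nearly optimal. Since $\psi_n$ is convex and $\psi_n'(0)=\EE^{(n)}\rho(G_n)$, comparison with the two difference quotients yields
\[
\rho(W_-)-e^{-\alpha}\le\EE^{(n)}\rho(G_n)\le\rho(W_+)+e^{-\alpha}.
\]
Also $\PR^{(n)}(X_{12}=1)\ge e^{-C\alpha}$, because adding an edge changes $\E$ by $O(n^{-2})$. It therefore suffices to show, uniformly over nearly optimal $W$, that $\rho=\rho(W)$ is at most $e^{-c\alpha}$ in case (i), has the stated asymptotics in case (ii), and is at least $c/\alpha$ in case (iii).

Such a $W$ has $\E(W)\le1/\alpha$. The space of graphons is compact in the cut distance, and densities are continuous on it \cite{Lov}. As $\beta$ is sparsifying, $\rho\to0$ uniformly.

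If $\kappa=0$, the constant graphon $1/\alpha$ shows that $\psi\ge(\log\alpha-C)/\alpha$. Since $F(W)\le S(\rho)$, we get $\rho\ge1/(2\alpha)$, as required. From now on $\kappa>0$. We will use repeatedly that
\begin{equation}\label{leg}
S(u)-\lambda u\le\log(1+e^{-\lambda})\le e^{-\lambda}\qquad(0\le u\le1,\ \lambda\in\mathbb R).
\end{equation}

Next, we remove the edges between vertices of low degree. For a small constant $\eta>0$, let $A=\{d>\eta\}$, $\varepsilon=|A|$ and $\rho_0=\int_{A^c\times A^c}W$. Then
\[
\eta\varepsilon\le\rho\le2\varepsilon+\rho_0 .
\]
Let $W'$ be $W$ with its values on $A^c\times A^c$ set to zero. If $H$ has at least two edges, then
\[
0\le t(H,W)-t(H,W')\le|E(H)|\max(\eta,\rho)\,\rho_0 .
\]
Indeed, some edge of $H$ must land in $A^c\times A^c$. A second edge contributes a factor at most $\eta$ if it meets the first, and a factor $\rho$ otherwise. We fix $\eta$ so small that $\E(W)\ge\E(W')+\kappa\rho_0/2$ for large $\alpha$. Since $S(W)\le S(W')+S(\rho_0)$, inequality \eqref{leg} gives $F(W)\le F(W')-\alpha\kappa\rho_0/4+e^{-\alpha\kappa/4}$. Hence
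\begin{equation}\label{prune}
\rho_0\le e^{-c\alpha},\qquad F(W')\ge\psi-e^{-c\alpha}.
\end{equation}

For $u\in A$, let $x(u)\in[\eta/2,1]$ be the mean of $W(u,\cdot)$ over $A^c$, and put $Y=\int_A(1-x)$. Let $v$ be the mean of $W$ over $A\times A$, with $v=0$ if $\varepsilon=0$. By Jensen's inequality,
\begin{equation}\label{ent}
S(W')\le2\int_AS(x)+\varepsilon^2S(v)\le2\varepsilon .
\end{equation}
Let $W''$ be $W'$ with its values between $A$ and $A^c$ set to $1$. We claim that
\begin{align}
\E(W')&=\int_Ah(x)+\E(W'')-\varepsilon h(1)+O(\varepsilon Y),\label{exp1}\\
\E(W'')&=q_i(\varepsilon)+\big(b_{1-i}-b_i+O(\varepsilon)\big)\,\varepsilon^2|v-i|,\qquad i=0,1.\label{exp2}
\end{align}
To see this, split each density according to the set $I$ of vertices mapped into $A$. Only vertex covers $I$ contribute. If $|I|=1$, then $H$ is a $p$-star, and the contributions for $W'$ and $W''$ differ by
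\[
(1-\varepsilon)^p\int_A(x^p-1)=\int_A(x^p-1)+O(\varepsilon Y).
\]
If $|I|\ge2$, they differ by $O(\varepsilon Y)$. This proves \eqref{exp1}. Now compare $W''$ with $W_{\varepsilon,1,i}$. A cover consisting of two adjacent vertices gives a difference $(1+O(\varepsilon))\varepsilon^2(v-i)$. Larger covers give $O(\varepsilon^3|v-i|)$, and the remaining covers give no difference. Comparing $q_1$ with $q_0$ identifies the total leading coefficient as $b_1-b_0$, which proves \eqref{exp2}.

Suppose that $\beta$ is not regular, so that $h(x_0)=0$ for some $x_0\in(0,1)$. For small $\varepsilon'$ we have $F(W_{\varepsilon',x_0,0})\ge\varepsilon'S(x_0)-C\alpha\varepsilon'^2$, and so $\psi\ge c/\alpha$. By \eqref{prune} and \eqref{ent}, $\varepsilon\ge c/\alpha$, as required. We may thus assume that $\beta$ is regular. Then $h(x)\ge c(1-x)^m$ on $[\eta/2,1]$.

If $m=0$, then $\E(W')\ge c\varepsilon$, and \eqref{prune} and \eqref{ent} give $\varepsilon\le e^{-c\alpha}$. For $m\ge1$ we have $h(1)=0$, so that
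\begin{equation}\label{master}
F(W')\le\int_A\big[2S(x)+C\alpha\varepsilon(1-x)-\alpha h(x)\big]+\varepsilon^2S(v)-\alpha\E(W'').
\end{equation}

Let $m=1$. Since $\varepsilon\to0$, the integral in \eqref{master} is at most $e^{-c\alpha}$ by \eqref{leg}. There are three possibilities.
\begin{itemize}
\item If $b>0$, then $\E(W'')\ge b\varepsilon^2/2$, and so $\varepsilon\le e^{-c\alpha}$.
\item If $b_i=0<b_{1-i}$, then $\E(W'')\ge q_i(\varepsilon)+c\varepsilon^2|v-i|$. Applying \eqref{leg} to $|v-i|$ gives $q_i(\varepsilon)\le e^{-c\alpha}$. As $q_i$ is a polynomial positive on $(0,1)$, again $\varepsilon\le e^{-c\alpha}$.
\item If $b_0=b_1=0$, then $F(W_{\varepsilon',1,1/2})\ge\varepsilon'^2\log2-C\alpha\varepsilon'^3$, so $\psi\ge c\alpha^{-2}$. But $F(W')\le e^{-c\alpha}+\varepsilon^2$, and hence $\varepsilon\ge c/\alpha$.
\end{itemize}

Lastly, let $m\ge2$. For each fixed real number $D$,
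\begin{equation}\label{mu}
\max_{\eta/2\le x\le1}\big[2S(x)+D(1-x)-\alpha h(x)\big]\sim
\mu:=\frac{2\log\alpha}m\Big(\frac{2\log\alpha}{m(m-1)a\alpha}\Big)^{1/(m-1)} .
\end{equation}
Indeed, comparison with $1-x=\alpha^{-1/(m-1)}$ shows that a maximizer has $y=1-x=\alpha^{-1/(m-1)+o(1)}$. In this range the bracket equals
\[
(1+o(1))\frac{2y\log\alpha}{m-1}-(1+o(1))\,a\alpha y^m,
\]
and maximizing over $y$ gives \eqref{mu}. Note that $\mu\to0$ and $\alpha\mu\to\infty$.

The expansion \eqref{exp1} also applies to $W_{\varepsilon',x,i}$. Choosing $i$ with $b_i=b$ and optimizing over $x$, we get
\begin{equation}\label{low3}
\psi\ge(1-o(1))\,\varepsilon'\mu-\alpha b\varepsilon'^2\qquad\text{for }0\le\varepsilon'\le1/\alpha .
\end{equation}
Here errors $O(\varepsilon'^2)$ have been absorbed into $o(\varepsilon'\mu)$. In the same way, \eqref{exp2} and \eqref{master} give
\begin{equation}\label{up3}
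F(W')\le(1+o(1))\,\varepsilon\mu-\alpha b\varepsilon^2\qquad\text{if }\varepsilon\le1/\alpha .
\end{equation}
If $b=0$, take $\varepsilon'=1/\alpha$. Then \eqref{prune} forces $\varepsilon\ge(1-o(1))/\alpha$, which completes case (iii).

If $b>0$, take $\varepsilon'=\mu/(2\alpha b)$ to get
\begin{equation}\label{value}
F(W')\ge(1-o(1))\frac{\mu^2}{4\alpha b}>0 .
\end{equation}
By Young's inequality, $C\varepsilon(1-x)\le\frac12h(x)+O(\varepsilon^{m/(m-1)})$. So \eqref{exp1} and \eqref{exp2} give $\E(W')\ge\frac12\int_Ah(x)+\frac12b\varepsilon^2$, and thus
\[
\frac\alpha2\int_Ah(x)+\frac{\alpha b}2\varepsilon^2\le S(W')\le2\varepsilon .
\]
This implies $Y=o(\varepsilon)$. Then \eqref{ent} and concavity give $S(W')=o(\varepsilon)$, and the same display gives $\varepsilon=o(1/\alpha)$. Now \eqref{up3} applies, and with \eqref{value} it forces $\varepsilon\sim\mu/(2\alpha b)$. We conclude that
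\[
\rho=2\varepsilon+O(Y+\varepsilon^2+\rho_0)\sim\frac{\mu}{\alpha b},
\]
which is the formula in (ii).
\end{proof}

\begin{remark}\label{examples}
Every exponent in (ii) occurs. For $m\ge2$, the energy
\[
\E(W)=\iint W(x,y)\,(1-d(x))^m(1-d(y))^m\,dx\,dy+\rho(W)^2
\]
is a linear combination of forest densities, and its direction is sparsifying. It has $h(x)=2x(1-x)^m$, $a=2$ and $b=4$. For $m=2$, for instance, $\PR^{(n)}(X_{12}=1)\sim\frac18(\log\alpha_n/\alpha_n)^2$.

The order $1/\alpha_n$ in (iii) is also attained. Replace $(1-d)^m$ by $(1-2d)^2$ above, so that $h(\frac12)=0$. Then $0<F(W')\le2\varepsilon-\alpha\eta^2\varepsilon^2$, which gives the matching bound $\rho=O(1/\alpha)$.
\end{remark}

Theorems \ref{univ} and \ref{rigid} show that the exponential speed found by Yin and Zhu belongs to a rigid regime, which extends down to $1/\alpha_n$. For $\alpha_n=o(\log n)$, no sparsifying direction of any model has edge probability of order $e^{-\sqrt{\alpha_n}}$, $\alpha_n^{-3}$ or $\alpha_n^{-7/4}$. At sufficiently slow speeds, both the speed and the limit can be chosen freely. We have not determined which speeds occur between $1/\alpha_n$ and $\alpha_n^{-c_*}$.

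\end{document}
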